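\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\avg}{\frac1m\sum_{i=1}^m}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Nys}{\mathcal N}
\newcommand{\dist}{\mathsf d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\topr}{top_r}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\title{Beyond the $1/T$ Rate for Hierarchical Bayes\\ Personalized Federated Unsupervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Federated clients often hold data with different statistics. A hierarchical Bayes criterion lets them learn personalized models together with the strength of the coupling between those models. For personalized PCA, Ozkara, Huang, Zhou and Diggavi proved that gradient descent on this criterion reduces the squared gradient norm at rate $1/T$. Their constant grows at least like $(d_\theta/\xi)^6$, where $d_\theta$ is the model dimension and $\xi$ is a small hyperprior parameter. We improve both the constant and the exponent, for the same objective and under the same assumption. Our first algorithm has a $1/T$ bound that depends only on the rank and the operator norm of the data. Our second has rate $T^{-3/2}$ in polynomial time, and rate $T^{-2}$ if the server's computation is unrestricted. Both use only products with the local covariance matrices, and neither rate depends on $\xi$ or on the dimension. We also remove the blow-up in $\xi$ for autoencoders. For Gaussian diffusion models we find the sharp threshold on $\xi$ above which collaboration always helps.
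\end{abstract}

\section{Introduction}

Unsupervised tasks such as dimensionality reduction and generation need more samples than a single client usually has. Clients can collaborate, but a shared model fits poorly when their distributions differ. The \texttt{ADEPT} criterion of Ozkara, Huang, Zhou and Diggavi \cite{adept} addresses this by pulling each personalized model towards a global one with strength $1/\sigma^2$, and by learning $\sigma$ from the data. A hyperprior with parameter $\xi$ keeps $\sigma$ away from zero.

The convergence theorem for \texttt{ADEPT-PCA} \cite[Theorem 3.3]{adept} bounds the average squared gradient norm over $T$ iterations by a multiple of $1/T$. The multiple is of order at least $\Lambda^6$, where $\Lambda=d_\theta/(2\xi)$ is the largest coupling strength that the criterion can select. The experiments in \cite{adept} use $\xi=10^{-6}$, so this factor is very large.

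We ask whether the factor, or the rate $1/T$, is inherent in the criterion. Neither is. A strong coupling resists moving one model at a time, but it does not resist rotating all models together. Moreover, the data enter the PCA criterion only through quadratic forms, and these have low-rank majorants that improve as more products are seen. Our contributions are as follows.

\noindent\textbf{Personalized PCA:} Let $L$ and $F$ bound the operator and Frobenius norms of the scaled local covariance matrices, and let $r$ be the rank. Theorem~\ref{thm:joint} gives the bound $3rL^2/T$ from any initialization, with one covariance product per client and iteration. Theorem~\ref{thm:sketch}, our main result, gives $O(F^2/T^{3/2})$ in polynomial time and $O(F^2/T^2)$ with unrestricted server computation. So gradient norm $\epsilon$ takes $O((F/\epsilon)^{4/3})$ or $O(F/\epsilon)$ rounds, plus an additive logarithm of the number of clients. No eigengap or similarity between clients is assumed.

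\noindent\textbf{Personalized autoencoders:} For $L$-smooth losses with initial gap $\Delta$, Theorem~\ref{thm:ae} needs $O(\min\{L,\Lambda\}\Delta/\epsilon^2)$ rounds. The bound in \cite[Theorem 3.12]{adept} has a factor of order at least $\Lambda^3$ and assumes bounded weights.

\noindent\textbf{Personalized diffusion models:} In the limit of infinitely many clients from a Gaussian population, \cite[Corollary 4.6]{adept} shows that collaboration helps when a normalized version of $\xi$ is at least $3$. Theorem~\ref{thm:dgm} shows that the sharp threshold is $3-2\sqrt2$. Its positive part holds for finitely many clients with arbitrary means.

\noindent\textbf{Related work:}
The closest results are those of \cite{adept} and its predecessor with known $\sigma$ \cite{isit}. Other forms of personalized or multi-task PCA \cite{shi,xiu,liu} and of personalized diffusion \cite{spire} use different objectives. General Riemannian methods can also be applied to the criterion. In squared gradient norm, they give $T^{-1}$ for gradient descent \cite{bac}, nearly $T^{-8/7}$ with acceleration \cite{cb}, and $T^{-4/3}$ with a Hessian at every step \cite{arc}. In Euclidean space, Lipschitz third derivatives allow a first-order rate of nearly $T^{-6/5}$ \cite{guilty}, and that exponent is optimal for deterministic methods \cite{zhou}. The constants of these methods involve derivatives of the penalty, which diverge as $\xi\to0$. Our exponent $3/2$ is larger than all of these because we use the quadratic structure.

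Several of our tools are standard. Penalties on the distance between projectors appear in multi-task PCA \cite{yamane}, and the resulting local eigenproblems appear in \cite{wang}. We use majorization--minimization \cite{mairal}, Nystr\"om approximation \cite{gittens} and the randomized range finder \cite{hmt}. Sending low-rank summaries and solving a corrected surrogate are familiar ideas in distributed learning \cite{fan,dane}. The autoencoder analysis uses the proximal gradient argument \cite{abs}, and the quantity $\min\{L,\Lambda\}$ has a known analogue for convex losses with a fixed penalty \cite{hanzely}. The diffusion proof uses Stein's identity \cite{stein}; shrinkage under inverse-gamma variance priors was studied by Faith \cite{faith}.

\section{Problem Formulation}

We recall the criterion of \cite{adept} and fix the measure of stationarity. Our notation is as follows.
\begin{itemize}
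\item $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_\op$ is the operator norm.
\item For symmetric $M$, the eigenvalues are $\nu_1(M)\ge\nu_2(M)\ge\cdots$, and $\topr(M)=\sum_{j\le r}\nu_j(M)$.
\item $\sym(M)$ and $\skw(M)$ are the symmetric and skew parts of $M$, and $M^+$ is its pseudoinverse.
\item $St(d,r)=\{U\in\mathbb R^{d\times r}:U^\top U=I\}$. Gradients on $St(d,r)$ are Euclidean gradients projected onto the tangent space.
\end{itemize}

\subsection{The hierarchical Bayes criterion}

Each of $m$ clients has $n$ samples, a model $\theta_i$ and a loss $h_i$. The global model is $\mu$. Write $z=(\{\theta_i\},\mu,\sigma)$ and $\lambda=\sigma^{-2}$. Given $\xi>0$ and a discrepancy $\dist$, the criterion is
\begin{equation}\label{eq:f}
f(z)=\avg h_i(\theta_i)+R,\qquad
R=\frac\lambda2(2\xi+s)-\frac{d_\theta}2\log\lambda,\qquad
s=\avg \dist^2(\mu,\theta_i).
\end{equation}
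For fixed $s$, the regularizer $R$ is minimized at $\lambda_s=d_\theta/(2\xi+s)\le\Lambda$. At $\lambda=x\lambda_s$ it exceeds that minimum by
\begin{equation}\label{eq:excess}
\frac{d_\theta}2(x-1-\log x),\qquad\text{where}\quad
x-1-\log x=\int_1^x\frac{u-1}{u}\,du\ge\frac{(x-1)^2}{2\max\{1,x\}}.
\end{equation}
Let $R_*$ be the least value of $R$, attained at $s=0$ and $\lambda=\Lambda$.

Let $g_i$ be the gradient of $h_i(\theta_i)+\frac\lambda2\dist^2(\mu,\theta_i)$ in $\theta_i$, and let $g$ be the gradient of $f$ in $\mu$. We measure stationarity by
\[
G(z)=\avg\|g_i\|^2+\|g\|^2+(\partial_\sigma f)^2 .
\]
This is the measure of \cite{adept}, with all blocks evaluated at one point. Purely local training with a very large $\sigma$ would make $G$ small. Our outputs exclude this, since they satisfy $\partial_\sigma f=0$ and $f\le f(z_0)$, where $z_0$ is the initial point.

\subsection{Personalized Dimensionality Reduction}

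\paragraph{Linear models:} Here $\theta_i=U_i$ and $\mu=V$ lie in $St(d,r)$, and $\dist(V,U)=\|U-V\sym(V^\top U)\|$. Let $S_i$ be the sample covariance of client $i$ and let $W=UU^\top+\sigma_\epsilon^2I$. The loss is $\frac n2(\log\det W+\tr(W^{-1}S_i))$. On $St(d,r)$ the determinant is constant and $W^{-1}=\sigma_\epsilon^{-2}(I-UU^\top/(1+\sigma_\epsilon^2))$. After dropping a constant,
\[
h_i(U)=-\tfrac12\tr(U^\top A_iU),\qquad A_i=\frac{n}{\sigma_\epsilon^2(1+\sigma_\epsilon^2)}S_i\succeq0 .
\]
A \emph{product} is the multiplication of $A_i$ by one $d\times r$ matrix, which is the cost of one local gradient. We write $f_B$ and $G_B$ for $f$ and $G$ with each $A_i$ replaced by $B_i$.

\paragraph{Non-linear models:} Here $\theta_i,\mu\in\mathbb R^{d_\theta}$, $\dist$ is the Euclidean distance, and $h_i$ is the reconstruction loss of an autoencoder.

\subsection{Personalized Generation with Gaussian Targets}\label{sec:gauss}

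Client $i$ has i.i.d.\ samples from $N(\theta_i^*,\sigma_0^2I_d)$, with sample mean $y_i$. Put $v=\sigma_0^2/n$. We use the linear score model of \cite[Section 4]{adept} with an infinite diffusion horizon. As shown there, the parameter $\theta$ generates $N(\theta,\sigma_0^2I_d)$, and the negative evidence lower bound is $h_i(\theta)=\|\theta-y_i\|^2/(2v)$ up to a constant. Here $d_\theta=d$. The KL divergence from the target is $\|\theta-\theta_i^*\|^2/(2\sigma_0^2)$, and local training returns $y_i$.

\section{Personalized Federated Dimensionality Reduction}

This section gives two algorithms for PCA and one for autoencoders. Full proofs are in the appendices.

\subsection{Personalized PCA by Joint Rotation: \texttt{JOINT-PCA}}

Call $U$ \emph{aligned} with $V$ if $V^\top U$ is symmetric. For $A\succeq0$, let $\Nys(A,Y)=AY(Y^\top AY)^+Y^\top A$ be the Nystr\"om approximation. Given matrices $B_i$ and a global model $V$, define
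\[
\chi(\lambda)=\frac\lambda2(2\xi+r)-\frac{d_\theta}2\log\lambda-\frac1{2m}\sum_{i=1}^m\topr(B_i+\lambda VV^\top).
\]

\begin{algorithm}[h]
\caption{\texttt{JOINT-PCA}}\label{alg:joint}
\textbf{Input:} $T$, $L$ and $z_0=(\{U_i\},V,\sigma)$.
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $T$}
\STATE \textbf{Clients:} set $B_i=\Nys(A_i,U_i)$ and send the compression of $B_i$ to $\mathrm{span}(V,A_iU_i)$.
\STATE \textbf{Server:} broadcast a minimizer $\lambda$ of $\chi$.
\STATE \textbf{Clients:} let $U_i$ be an aligned orthonormal basis of a top-$r$ eigenspace of $B_i+\lambda VV^\top$, and send $(I-VV^\top)U_iU_i^\top V$. Call the current point $\hat z_t$.
\STATE \textbf{Server:} broadcast $g=-\frac\lambda m\sum_i(I-VV^\top)U_iU_i^\top V$.
\STATE \textbf{All:} with $Q=\exp\big((Vg^\top-gV^\top)/(2L)\big)$, set $U_i\gets QU_i$ and $V\gets QV$. Call the result $z_t$.
\ENDFOR
\end{algorithmic}
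\textbf{Output:} $\hat z_1,\dots,\hat z_T$.
\end{algorithm}

\textbf{Line 2} uses one product. The compression is written in an orthonormal basis that begins with $V$. It has size at most $2r\times2r$ and determines the client's term in $\chi$. \textbf{Lines 3 and 4} minimize $f_B$ over the personalized models and the variance. \textbf{Line 6} rotates all models together, which leaves $R$ unchanged. An iteration takes two exchanges of $O(dr)$ numbers and $O(dr^2)$ further operations per client. Line 3 is an exact search over one scalar; Lemma~\ref{lem:grid} replaces it by a finite search.

The only assumption is \cite[Assumption 3.1]{adept}, rescaled.

\begin{assumption}\label{as:pca}
$\|A_i\|_\op\le L$ and $\|A_i\|\le F$ for all $i$, where $0<L\le F$.
\end{assumption}

Let $\Delta_T=f(z_0)-f(z_T)$ and $\Delta_*=\frac1{2m}\sum_i\topr(A_i)$. Then
\begin{equation}\label{eq:floor}
f\ge R_*-\Delta_*,\qquad \Delta_*\le\tfrac12\min\{rL,\sqrt r\,F\}.
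\end{equation}

\begin{theorem}[Convergence of \texttt{JOINT-PCA}]\label{thm:joint}
Under Assumption~\ref{as:pca}, for every $\xi>0$ and every $z_0$,
\[
\frac1T\sum_{t=1}^TG(\hat z_t)\le\frac{6L\min\{\Delta_T,\Delta_*\}}T\le\frac{3rL^2}T .
\]
Each $\hat z_t$ satisfies $\partial_\sigma f=0$ and $f\le f(z_0)$.
\end{theorem}

\begin{remark}
The bound of \cite[Theorem 3.3]{adept} is $3\Delta_T/(T\min_j\eta_j)$. In its notation, $1/\eta_3\ge9(L_V^{(\sigma)})^2C_{\eta_2}$. Both $(L_V^{(\sigma)})^2$ and $C_{\eta_2}$ are of order at least $\Lambda^3$ when the retraction constant is fixed. This gives the factor $\Lambda^6$, which Theorem~\ref{thm:joint} replaces by $6L$.
\end{remark}

\subsubsection{Proof Outline for Theorem~\ref{thm:joint}}

The first lemma turns the local problem into an eigenproblem, for every coupling strength.

\begin{lemma}[Alignment]\label{lem:align}
Fix $V$, $\lambda$ and symmetric $B_i$. The minimum of $f_B$ over $\{U_i\}$ is $\chi(\lambda)$, and line 4 attains it. Whenever all $U_i$ are aligned with $V$, the gradients of $f_B$ are
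\[
g_i=-(I-U_iU_i^\top)(B_i+\lambda VV^\top)U_i,\qquad
g=-\frac\lambda m\sum_{i=1}^m(I-VV^\top)U_iU_i^\top V .
\]
\end{lemma}

The second lemma bounds the error of a surrogate's gradient by the error of its value.

\begin{lemma}[Surrogates]\label{lem:sur}
(a) For $A\succeq0$ we have $0\preceq\Nys(A,Y)\preceq A$ and $\Nys(A,Y)Y=AY$. If $Y$ has orthonormal columns, then $\|A-\Nys(A,Y)\|_\op\le\|(I-YY^\top)A\|_\op$.

(b) Suppose $0\preceq A_i-B_i\preceq\rho I$ for all $i$. Then $0\le f_B-f\le r\rho/2$, and the two functions have the same derivatives in $V$ and $\sigma$. Their local gradients $g_i$ and $g_{B,i}$ satisfy
\[
\avg\|g_i-g_{B,i}\|^2\le2\rho\,(f_B-f).
\]
\end{lemma}

The third lemma shows that the curvature along a joint rotation does not involve $\lambda$.

\begin{lemma}[Joint rotation]\label{lem:rot}
Let $z$ be a point at which all $U_i$ are aligned with $V$. Put $a^2=\frac1m\sum_i\|g_i\|^2$ and $b=\|g\|$. Line 6 maps $z$ to a point $z'$ with
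\[
f(z')\le f(z)-\frac1L\Big(\frac38b^2-\frac12ab\Big).
\]
\end{lemma}

Let $\phi_t=f_B(\hat z_t)$, with the matrices $B_i$ of iteration $t$.

\begin{lemma}[Sufficient decrease]\label{lem:dec}
We have $f(\hat z_t)\le\phi_t\le\min\{f(z_{t-1}),R_*\}$, $\partial_\sigma f(\hat z_t)=0$, and $G(\hat z_t)\le6L(\phi_t-f(z_t))$.
\end{lemma}

Summing Lemma~\ref{lem:dec} over $t$ gives the theorem. The next lemma removes the exact scalar search.

\begin{lemma}[Finite search]\label{lem:grid}
Given $\delta>0$, put $\kappa=\min\{1/2,\sqrt{\delta/(88rL^2)}\}$. In line 3, search only over the current $\lambda$ and the values $\Lambda e^{-j\kappa}$, for integers $0\le j\le\lceil\kappa^{-1}\log(1+r/(2\xi))\rceil$. In line 4, after updating the $U_i$, reset $\lambda$ to $\lambda_s$ before recording $\hat z_t$. Then some $\hat z_t$ with $t\le1+12rL^2/\delta$ satisfies
\[
G\le\delta,\qquad\partial_\sigma f=0,\qquad f\le\min\{f(z_0),R_*\}.
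\]
\end{lemma}

\subsection{Personalized PCA Beyond $1/T$: \texttt{SKETCH-PCA}}

The factor $L$ in Theorem~\ref{thm:joint} pays for the part of $A_i$ that the surrogate misses. Algorithm~\ref{alg:sketch} first spends a constant fraction of its products on making that part small.

\begin{algorithm}[h]
\caption{\texttt{SKETCH-PCA}}\label{alg:sketch}
\textbf{Input:} $T$, $L$, a tolerance $\delta$, and $z_0$. Let $k=rT$.
\begin{algorithmic}[1]
\STATE \textbf{Clients:} draw a standard Gaussian $Z_i\in\mathbb R^{d\times2k}$ and let $Y_i$ be an orthonormal basis of the range of $A_iZ_i$. Send $H_i=\Nys(A_i,Y_i)$ as a factor with at most $2k$ columns.
\FOR{$t=1$ \textbf{to} $T$}
\STATE \textbf{Clients:} receive $U_{i,t-1}$ and return $A_iU_{i,t-1}$.
\STATE \textbf{Server:} set $B_i=H_i+\Nys(A_i-H_i,U_{i,t-1})$.
\STATE \textbf{Server:} find $z_t$ with $G_B\le\delta$, $\partial_\sigma f_B=0$ and $f_B\le\min\{f_B(z_{t-1}),R_*\}$.
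\ENDFOR
\end{algorithmic}
\textbf{Output:} $z_1,\dots,z_T$.
\end{algorithm}

\textbf{Line 1} costs $4T$ products and $2T$ messages of size $d\times r$. In total each client performs at most $5T$ products and sends $3T$ such messages. \textbf{Line 5} needs no communication: the server runs the finite version of Algorithm~\ref{alg:joint} on the $B_i$, starting from $z_{t-1}$.

\begin{theorem}[Convergence of \texttt{SKETCH-PCA}]\label{thm:sketch}
Let Assumption~\ref{as:pca} hold, let $k=rT\ge4$, and put $\rho=\max_i\|A_i-H_i\|_\op$. There is an absolute constant $C$ such that, with probability at least $1-6me^{-k}$,
\begin{equation}\label{eq:rho}
\rho\le C\max_i\Big[\nu_{k+1}(A_i)+\Big(\frac1k\sum_{j>k}\nu_j(A_i)^2\Big)^{1/2}\Big]\le\frac{2CF}{\sqrt{rT}} .
\end{equation}
On this event the following hold for every $\xi>0$ and every $z_0$.
\begin{enumerate}
\item[(a)] Each $z_t$ satisfies $\partial_\sigma f=0$ and $f\le f(z_0)$, and
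\[
\frac1T\sum_{t=1}^TG(z_t)\le\frac{4\rho\min\{\Delta_T,\Delta_*\}}T+2\delta\le\frac{4CF^2}{T^{3/2}}+2\delta .
\]
With $\delta=F^2/T^{3/2}$, the number of arithmetic operations and eigendecompositions is polynomial in $m$, $d$, $T$ and $\log(1+1/\xi)$.
\item[(b)] If line 5 returns a global minimizer of $f_B$, then
\[
\frac1T\sum_{t=1}^TG(z_t)\le\frac{r\rho^2}T\le\frac{4C^2F^2}{T^2},\qquad
f(z_t)-\inf f\le\frac{r\rho}2\le CF\sqrt{\frac rT}\quad(1\le t\le T).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The rate adapts to the spectrum. If $\nu_j(A_i)\le Lj^{-p}$ for a fixed $p>1/2$, then \eqref{eq:rho} gives $\rho=O(Lk^{-p})$. Part (a) then has rate $T^{-1-p}$, with $\delta$ of the same order, and part (b) has rate $T^{-1-2p}$. As with conjugate gradients, the bounds matter before exact termination: once $2rT\ge\min\{n,d\}$, we have $\rho=0$ almost surely.
\end{remark}

\begin{remark}
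The larger exponent concerns rounds and products. It moves work to the server, which also sees the personalized models and a low-rank sketch of each covariance. We do not claim that the global minimization in part (b) is efficient.
\end{remark}

\subsubsection{Proof Outline for Theorem~\ref{thm:sketch}}

The surrogate of line 4 lies above $f$ and agrees with it at $z_{t-1}$. So the gap $f_B(z_t)-f(z_t)$ is at most the decrease of $f$ in round $t$. By Lemma~\ref{lem:sur}, the same gap controls the squared gradient, now with a factor $\rho$ in place of $L$. The range finder makes $\rho$ of order $F/\sqrt{rT}$. In part (b), the first round also reduces the remaining gap to $r\rho/2$, which gives a second factor $\rho$.

\subsection{Personalized Autoencoders: \texttt{JOINT-AE}}

\begin{assumption}\label{as:ae}
Each $h_i$ is bounded below and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{algorithm}[h]
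\caption{\texttt{JOINT-AE}, one round}\label{alg:ae}
\textbf{Input:} $L$, a target $\epsilon$, and the current point.
\begin{algorithmic}[1]
\IF{$\Lambda\ge L$}
\STATE \textbf{Clients:} send $y_i=\theta_i-\nabla h_i(\theta_i)/(2L)$.
\STATE \textbf{Server:} set $\mu=\frac1m\sum_iy_i$ and $\bar s=\frac1m\sum_i\|y_i-\mu\|^2$. Let $\sigma^2$ minimize $\frac{L\bar s}{1+2Lu}+\frac\xi u+\frac{d_\theta}2\log u$ over $u>0$. Broadcast $\mu$ and $\sigma$.
\STATE \textbf{Clients:} set $\theta_i=\mu+\frac{2L\sigma^2}{1+2L\sigma^2}(y_i-\mu)$.
\ELSE
\STATE \textbf{Clients:} repeat $\theta_i\gets\theta_i-g_i/(2L)$ until $\|g_i\|\le\epsilon/2$, and send $\theta_i$.
\STATE \textbf{Server:} set $\mu=\frac1m\sum_i\theta_i$, then set $\lambda=\lambda_s$, and broadcast both.
\ENDIF
\end{algorithmic}
\end{algorithm}

The minimizer in \textbf{line 3} is a root of the cubic $(d_\theta u-2\xi)(1+2Lu)^2=4L^2\bar su^2$. We initialize with $\lambda\le\Lambda$. This loses nothing, since lowering a larger $\lambda$ to $\Lambda$ decreases $f$.

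\begin{theorem}[Convergence of \texttt{JOINT-AE}]\label{thm:ae}
Under Assumption~\ref{as:ae}, every round ends with $\partial_\sigma f=0$ and does not increase $f$.
\begin{enumerate}
\item[(a)] Lines 2--4 give $\frac1T\sum_{t=1}^TG(z_t)\le18L\Delta_T/T$, for every $\xi>0$.
\item[(b)] If $\Lambda<L$, lines 6--7 give $\frac1T\sum_{t=1}^TG(z_t)\le\epsilon^2/2+8\Lambda\Delta_T/T$. The total number of local steps, averaged over clients, is at most $16L\Delta_T/\epsilon^2$.
\end{enumerate}
Hence $G\le\epsilon^2$ is reached within $\lceil18\min\{L,\Lambda\}\Delta/\epsilon^2\rceil$ rounds, where $\Delta=f(z_0)-\inf f>0$.
\end{theorem}

\begin{remark}
When $m=1$ we have $\|\nabla h_1(\theta_1)\|^2\le2G$. The high-dimensional lower bound of $\Omega(L\Delta/\epsilon^2)$ gradient evaluations \cite{lower} therefore shows that (a) is optimal up to a constant, for one gradient per round. The joint update is also needed. Take $m=1$ and $h_1(\theta)=\frac L2\|\theta\|^2$, and start with $\lambda=\Lambda$. Even exact minimization over $\theta_1$, $\mu$ and $\sigma$ in turn only multiplies $\mu$ by $\Lambda/(\Lambda+L)$ in each round.
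\end{remark}

\section{Personalized Generation through Diffusion Models}

Theorem~\ref{thm:ae} applies to any diffusion loss that satisfies Assumption~\ref{as:ae}, given exact gradients. We now consider the quality of the minimizer in the model of Section~\ref{sec:gauss}. Define
\[
\alpha=\frac{2n\xi}{d\sigma_0^2},\qquad\alpha_*=3-2\sqrt2,\qquad
\varphi(\alpha)=1+\frac{\max\{1-\alpha,0\}^2}{4\alpha}.
\]
Note that $\varphi(\alpha)<2$ exactly when $\alpha>\alpha_*$. The condition in \cite[Corollary 4.6]{adept} is $\alpha\ge3$.

\begin{theorem}[Sharp condition for improvement]\label{thm:dgm}
Consider the client-averaged KL divergence of a minimizer of $f$.
\begin{enumerate}
\item[(a)] Suppose $\alpha>\alpha_*$ and $m\ge(2+16/d)/(2-\varphi(\alpha))$. For all fixed $\theta_1^*,\dots,\theta_m^*$, its expectation is strictly smaller than that of local training. If $\alpha\ge1$, it suffices that $(m-2)d\ge4$.
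\item[(b)] Suppose $\alpha<\alpha_*$ and the $\theta_i^*$ are i.i.d.\ $N(0,(2\sqrt2-1)vI_d)$. As $m\to\infty$, its ratio to that of local training almost surely has limit inferior greater than $1$.
\end{enumerate}
\end{theorem}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:dgm}]
Let $\bar y=\frac1m\sum_iy_i$ and $w=\sum_i\|y_i-\bar y\|^2/(mdv)$. Put $\tau=\sigma^2/v$ and $\beta=1/(1+\tau)$. Setting the derivatives of $f$ to zero gives $\mu=\bar y$, $\theta_i=y_i-\beta(y_i-\bar y)$, and
\[
w=w_\alpha(\tau):=\frac{(\tau-\alpha)(1+\tau)^2}{\tau^2},\qquad\tau\ge\alpha .
\]
We have $w_\alpha'(\tau)=(1+\tau)(\tau^2-\tau+2\alpha)/\tau^3$. This is positive for $\alpha>1/8$, in which case $\beta$ is a smooth function of $w$.

(a) Since $\alpha>\alpha_*>1/6$,
\[
\beta w=1+\frac{1-\alpha}\tau-\frac\alpha{\tau^2}\le\varphi(\alpha),\qquad
\omega:=-\frac w\beta\frac{d\beta}{dw}=\frac{\tau(\tau-\alpha)}{\tau^2-\tau+2\alpha}\le\frac{8\alpha}{8\alpha-1}<4 .
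\]
If $\alpha\ge1$, then $\omega<1$. The vector $x=(y_i-\bar y)_i/\sqrt v$ is Gaussian with identity covariance on a subspace of dimension $(m-1)d$, and $\|x\|^2=mdw$. On that subspace the map $x\mapsto\beta x$ is Lipschitz, with divergence $\beta((m-1)d-2\omega)$. Stein's identity \cite{stein} gives
\[
\frac1v\,\mathbb E\sum_i\big(\|\theta_i-\theta_i^*\|^2-\|y_i-\theta_i^*\|^2\big)
=\mathbb E\Big[\beta\big(md\,\beta w-2(m-1)d+4\omega\big)\Big].
\]
Under either condition on $m$, the integrand is strictly negative.

(b) The function $w_{\alpha_*}$ is increasing, with $w_{\alpha_*}(\sqrt2-1)=2\sqrt2$. Also $w_\alpha\ge w_{\alpha_*}+\alpha_*-\alpha$. So there is $\tau_0<\sqrt2-1$ with $\inf_{\tau\ge\tau_0}w_\alpha(\tau)>2\sqrt2$. By the strong law, $w\to2\sqrt2$ almost surely. Hence eventually $\beta\ge1/(1+\tau_0)>1/\sqrt2$. The strong law also shows that the ratio of the two errors is $1+2\beta(\sqrt2\beta-1)+o(1)$, uniformly in $\beta\in[0,1]$. This is bounded away from $1$ from above.
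\end{proof}

\section{Conclusion}

The \texttt{ADEPT} criterion can be optimized at rates that do not deteriorate as its hyperprior parameter tends to zero. For PCA, the rate also improves from $T^{-1}$ to $T^{-3/2}$ in polynomial time, and to $T^{-2}$ with an unrestricted server. These results are theoretical, and they concern new algorithms for the original objective. We have no matching lower bound for PCA. It also remains open whether $T^{-2}$ is attainable in polynomial time under a Frobenius bound alone.

\appendix
\section{Proofs for Personalized PCA}

We use one result on randomized linear algebra. It is \cite[Corollary 10.9]{hmt}, with the oversampling parameter equal to the target rank.

\begin{fact}\label{fact:hmt}
Let $A\succeq0$ be $d\times d$, let $k\ge4$, and let $Z\in\mathbb R^{d\times2k}$ be standard Gaussian. Let $Y$ be an orthonormal basis of the range of $AZ$. For an absolute constant $C$, with probability at least $1-6e^{-k}$,
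\[
\|(I-YY^\top)A\|_\op\le C\Big[\nu_{k+1}(A)+\Big(\frac1k\sum_{j>k}\nu_j(A)^2\Big)^{1/2}\Big].
\]
If $2k\ge d$, the left side is zero almost surely. We set $\nu_j(A)=0$ for $j>d$.
\end{fact}

\subsection{Proof of Lemma~\ref{lem:align}}

Expanding the square gives
\[
\dist^2(V,U)=r-\|\sym(V^\top U)\|^2=r-\|V^\top U\|^2+\|\skw(V^\top U)\|^2 .
\]
The terms of $mf_B$ that involve $U_i$ are therefore
\[
-\tfrac12\tr\big(U_i^\top(B_i+\lambda VV^\top)U_i\big)+\tfrac\lambda2\|\skw(V^\top U_i)\|^2 .
\]
By Ky Fan's principle, the first term is at least $-\frac12\topr(B_i+\lambda VV^\top)$. Equality holds for every orthonormal basis of a top-$r$ eigenspace. If $V^\top U_i=O_1\Sigma O_2^\top$ is a singular value decomposition, the basis $U_iO_2O_1^\top$ is aligned, and it makes the second term zero. This proves the first claim.

At an aligned point the second term has zero gradient. For $U\in St(d,r)$ and symmetric $M$, the tangent projection of $MU$ at $U$ is $(I-UU^\top)MU$. Applying this at $U_i$ and at $V$ gives the two formulas. \qed

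\subsection{Proof of Lemma~\ref{lem:sur}}

(a) We have $\Nys(A,Y)=A^{1/2}\Pi A^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $A^{1/2}Y$. This gives the first two claims. Let $E=A-\Nys(A,Y)$. Since $EY=0$ and $E\preceq A$,
\[
0\preceq E=(I-YY^\top)E(I-YY^\top)\preceq(I-YY^\top)A(I-YY^\top),
\]
which gives the norm bound.

(b) Let $E_i=A_i-B_i$. Then $f_B-f=\frac1{2m}\sum_i\tr(U_i^\top E_iU_i)$. This lies in $[0,r\rho/2]$ and does not depend on $V$ or $\sigma$. Also $g_i-g_{B,i}=-(I-U_iU_i^\top)E_iU_i$. Since $E_i^2\preceq\rho E_i$, its squared norm is at most $\rho\tr(U_i^\top E_iU_i)$. Averaging over $i$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rot}}

Let $K=Vg^\top-gV^\top$, which is skew. Lemma~\ref{lem:align} gives $V^\top g=0$, so $KV=-g$ and $\|K\|^2=2b^2$. Let $\psi(\eta)$ be the value of $f$ after $V$ and all $U_i$ are multiplied by $e^{\eta K}$.

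For the first derivative, let $P_i=U_iU_i^\top$. Lemma~\ref{lem:align} gives $P_ig_i=0$. The two off-diagonal blocks of $K$ with respect to $P_i$ have the same norm. Hence
\[
\langle g_i,KU_i\rangle\le\|g_i\|\,\|(I-P_i)KP_i\|\le\|g_i\|\,\|K\|/\sqrt2=\|g_i\|\,b .
\]
It follows that $\psi'(0)=\langle g,KV\rangle+\frac1m\sum_i\langle g_i,KU_i\rangle\le-b^2+ab$.

For the second derivative, note that the rotation preserves every $V^\top U_i$, and hence $R$. Put $P_i(\eta)=e^{\eta K}P_ie^{-\eta K}$ and $[X,Y]=XY-YX$. Then
\[
\psi''(\eta)=-\frac1{2m}\sum_i\big\langle A_i,[K,[K,P_i(\eta)]]\big\rangle
=\frac1{2m}\sum_i\big\langle[K,A_i],[K,P_i(\eta)]\big\rangle .
\]
If $0\preceq M\preceq cI$, then $\|[K,M]\|\le c\|K\|$, as one sees entrywise in an eigenbasis of $M$. So $\psi''\le\frac12L\|K\|^2=Lb^2$. Taylor's theorem at $\eta=1/(2L)$ gives
\[
f(z')\le f(z)+\frac{ab-b^2}{2L}+\frac{b^2}{8L}. \tag*{\qed}
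\]

\subsection{Proof of Lemma~\ref{lem:dec}}

For every choice of the $U_i$, the best $\lambda$ lies in $[d_\theta/(2\xi+r),\Lambda]$. By compactness, $f_B$ has a minimizer over $(\{U_i\},\sigma)$ for fixed $V$. By Lemma~\ref{lem:align}, $\hat z_t$ is such a minimizer. Thus $g_{B,i}=0$ and $\partial_\sigma f=0$ at $\hat z_t$.

Lemma~\ref{lem:sur}(a) gives $f_B(z_{t-1})=f(z_{t-1})$, so $\phi_t\le f(z_{t-1})$. Comparing with $U_i=V$ and $\lambda=\Lambda$, and using $B_i\succeq0$, gives $\phi_t\le R_*$.

Take $a$ and $b$ as in Lemma~\ref{lem:rot}, at the point $\hat z_t$. Lemma~\ref{lem:sur}(b) with $\rho=L$ gives $\phi_t-f(\hat z_t)\ge a^2/(2L)$. Adding Lemma~\ref{lem:rot},
\begin{equation}\label{eq:quad}
L(\phi_t-f(z_t))\ge\frac12a^2-\frac12ab+\frac38b^2\ge\frac{a^2+b^2}6 .
\end{equation}
The last step holds because $\frac13\cdot\frac5{24}\ge\frac1{16}$. Finally, $G(\hat z_t)=a^2+b^2$. \qed

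\subsection{Proof of Theorem~\ref{thm:joint}}

Sum Lemma~\ref{lem:dec} over $t$, using $\phi_t\le f(z_{t-1})$ for $t\ge2$. This gives $\sum_tG(\hat z_t)\le6L(\phi_1-f(z_T))$. Since $\phi_1\le\min\{f(z_0),R_*\}$, inequality \eqref{eq:floor} bounds the last difference by $\min\{\Delta_T,\Delta_*\}$. The lemma also shows that $f(z_t)$ is nonincreasing, so $f(\hat z_t)\le f(z_0)$. \qed

\subsection{Proof of Lemma~\ref{lem:grid}}

The search includes the current $\lambda$ and $\Lambda$, and the reset can only lower $f_B$. So we still have $f(\hat z_t)\le\phi_t\le\min\{f(z_{t-1}),R_*\}$ and $\partial_\sigma f(\hat z_t)=0$.

Let $\lambda^*$ minimize $\chi$. The grid contains $\lambda^*e^{-u}$ for some $u\in[0,\kappa]$. Keeping the $U_i$ that are optimal for $\lambda^*$ and using \eqref{eq:excess}, we get
\[
\chi(\lambda^*e^{-u})-\chi(\lambda^*)\le\tfrac{d_\theta}2(e^{-u}-1+u)\le d_\theta\kappa^2/4 .
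\]
The reset therefore lowers $f_B$ by at most $d_\theta\kappa^2/4$. Let $x$ be the ratio of the selected $\lambda$ to its reset value. By \eqref{eq:excess}, $(x-1)^2\le\kappa^2\max\{1,x\}$. Since $\kappa\le1/2$, this implies $|1-1/x|\le2\kappa$.

Before the reset, $g_{B,i}=0$. By Lemma~\ref{lem:align}, after the reset $g_{B,i}=-(1-1/x)(I-U_iU_i^\top)B_iU_i$. Its norm is at most $c:=2\kappa\sqrt r\,L$.

Put $a_0^2=2L(\phi_t-f(\hat z_t))$. Lemma~\ref{lem:sur}(b) gives $a\le a_0+c$. Now apply Lemma~\ref{lem:rot}, the second inequality in \eqref{eq:quad}, and $\frac12cb\le\frac1{12}b^2+\frac34c^2$:
\[
12L(\phi_t-f(z_t))\ge2a_0^2+b^2-9c^2\ge G(\hat z_t)-11c^2\ge G(\hat z_t)-\delta/2 .
\]
Suppose the first $N\ge1$ iterations all have $G(\hat z_t)>\delta$. Then each of them lowers $f$, and $N\delta/(24L)<\phi_1-f(z_N)\le rL/2$. So $N<12rL^2/\delta$, and the first iterate with $G\le\delta$ has all the stated properties. \qed

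\subsection{Proof of Theorem~\ref{thm:sketch}}

The first inequality in \eqref{eq:rho} follows from Fact~\ref{fact:hmt}, Lemma~\ref{lem:sur}(a) and a union bound over clients. The second follows from $\nu_{k+1}(A_i)\le F/\sqrt k$ and $\sum_j\nu_j(A_i)^2\le F^2$.

Apply Lemma~\ref{lem:sur}(a) first to $A_i$ and then to $A_i-H_i$. In round $t$ we obtain
\[
0\preceq B_i\preceq A_i,\qquad 0\preceq A_i-B_i\preceq\rho I,\qquad B_iU_{i,t-1}=A_iU_{i,t-1}.
\]
In particular $\|B_i\|_\op\le L$, so Lemma~\ref{lem:grid} applied to $f_B$ carries out line 5. Redefine $\phi_t=f_B(z_t)$, with the matrices of round $t$. Then $f(z_t)\le\phi_t\le\min\{f(z_{t-1}),R_*\}$, and hence
\begin{equation}\label{eq:tele}
\sum_{t=1}^T(\phi_t-f(z_t))\le\phi_1-f(z_T)\le\min\{\Delta_T,\Delta_*\}.
\end{equation}

(a) Lemma~\ref{lem:sur}(b) gives $\partial_\sigma f(z_t)=0$ and
\[
G(z_t)\le2G_B(z_t)+\frac2m\sum_i\|g_i-g_{B,i}\|^2\le2\delta+4\rho(\phi_t-f(z_t)).
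\]
Summing with \eqref{eq:tele} gives the first bound. The second follows from \eqref{eq:floor} and \eqref{eq:rho}. For $\delta=F^2/T^{3/2}$ we have $rL^2/\delta\le rT^{3/2}$. So each execution of line 5 takes $O(rT^{3/2})$ iterations, each with $O(1+\sqrt r\,T^{3/4}\log(1+r/\xi))$ grid points.

(b) Now $G_B(z_t)=0$, so Lemma~\ref{lem:sur}(b) gives $G(z_t)\le2\rho(\phi_t-f(z_t))$. The same lemma gives
\[
f(z_t)\le\phi_t=\min f_B\le\inf f+r\rho/2 .
\]
The middle term of \eqref{eq:tele} is therefore at most $r\rho/2$, and $\sum_tG(z_t)\le r\rho^2$. Substituting \eqref{eq:rho} completes the proof. \qed

\section{Proofs for Personalized Autoencoders}

\subsection{Proof of Theorem~\ref{thm:ae}}

(a) Consider $M=\frac Lm\sum_i\|\theta_i-y_i\|^2+R$ as a function of all the variables. Line 4 minimizes it over the $\theta_i$, leaving
\[
\avg\frac{L\|y_i-\mu\|^2}{1+2L\sigma^2}+\frac\xi{\sigma^2}+d_\theta\log\sigma .
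\]
Line 3 minimizes this expression, so $z_t$ is a global minimizer of $M$.

Let $u_i=\theta_{i,t}-\theta_{i,t-1}$ and $q^2=\frac1m\sum_i\|u_i\|^2$. The inequality $M(z_t)\le M(z_{t-1})$ reads
\[
Lq^2+\avg\langle\nabla h_i(\theta_{i,t-1}),u_i\rangle+R(z_t)\le R(z_{t-1}).
\]
By smoothness, $f(z_t)\le f(z_{t-1})-Lq^2/2$. Stationarity of $M$ at $z_t$ gives $g=0$, $\partial_\sigma f=0$, and
\[
g_i=\nabla h_i(\theta_{i,t})-\nabla h_i(\theta_{i,t-1})-2Lu_i .
\]
Thus $G(z_t)\le9L^2q^2\le18L(f(z_{t-1})-f(z_t))$. Summing over $t$ proves (a).

(b) Throughout the run $\lambda\le\Lambda<L$, so each local objective is $2L$-smooth. Every local step lowers it by at least $\epsilon^2/(16L)$. This gives termination of line 6 and the count of local steps.

Line 7 replaces $(\mu,\lambda)$ by $(\bar\theta,\lambda')$, where $\bar\theta$ is the mean of the $\theta_i$. Let $s$ be the new dispersion and $x=\lambda/\lambda'$. By \eqref{eq:excess}, this step lowers $f$ by
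\[
\Gamma=\frac\lambda2\|\bar\theta-\mu\|^2+\frac{d_\theta}2(x-1-\log x).
\]
It makes $g$ and $\partial_\sigma f$ zero, and it changes $g_i$ by $(\lambda'-\lambda)(\theta_i-\bar\theta)-\lambda(\bar\theta-\mu)$. Using $s\le d_\theta/\lambda'$ and \eqref{eq:excess}, the average squared norm of this change is
\[
(\lambda'-\lambda)^2s+\lambda^2\|\bar\theta-\mu\|^2
\le d_\theta\lambda'(1-x)^2+\lambda^2\|\bar\theta-\mu\|^2
\le4\max\{\lambda,\lambda'\}\,\Gamma\le4\Lambda\Gamma .
\]
Hence $G(z_t)\le\epsilon^2/2+8\Lambda(f(z_{t-1})-f(z_t))$. Summing over $t$ proves (b). The bound on the number of rounds follows from $\Delta_T\le\Delta$. \qed

\end{document}
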